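# Cuts over Time in Layered Networks: An Õ(√log n)-Approximation for the Firefighter Problem in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the MinBudget version of the Firefighter problem, an infection spreads from a source, and we seek the least number of vaccinations per time step that protects a given set of nodes. On directed layered graphs the best known approximation ratio has been O(log n) since 2009. This ratio matches the integrality gap of the natural linear program.

We give a randomized O(√log n · (log log n)²)-approximation for directed layered graphs that runs in quasi-polynomial time. With the same increase in budget, the algorithm keeps the number of infected nodes within a factor 1+ε of optimal, for any fixed ε > 0.

We also give a reduction from graph bisection. A quasi-polynomial-time ratio of o(√(log n / log log n)) on layered graphs would improve, in quasi-polynomial time, on the Arora–Rao–Vazirani bound for distinguishing graphs with a small bisection from expanders.

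## 1 Introduction

When vaccine arrives at a limited rate, a barrier against an infection has to be built piece by piece. Pieces near the source are due early, while pieces far from it can draw on many days of supply. Anshelevich, Chakrabarty, Hate and Swamy [3] called such a barrier a *cut over time*, and asked how well the best one can be approximated.

Directed layered networks isolate this scheduling difficulty. The infection can reach a node of layer i only at time i, so every node has a fixed deadline. The task is to find a cut that is spread well enough over the deadlines.

**Model and the Firefighter problem.** An infection starts at a node s. In each step we vaccinate up to B nodes, and the infection then advances along every arc into an unvaccinated node. The vaccine does not spread. MinBudget asks for the least B that saves a target set. MinBurn fixes B and asks for the fewest infected nodes.

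For ℓ layers, [3] gave an H_ℓ-approximation for MinBudget, where H_ℓ = 1 + 1/2 + … + 1/ℓ, and proved a matching integrality gap. Chalermsook and Chuzhoy [10] independently obtained a logarithmic ratio. Lee [18] later proved Ω(log ℓ) hardness for constant ℓ, under a variant of the Unique Games Conjecture. These results suggest that Θ(log n) is the right answer. We show that in quasi-polynomial time it is not.

*Example 1.* Let layer i contain iℓ nodes, with the last layer as the target set. If consecutive layers are completely joined, we get the gap instance of [3]. Some whole layer must be vaccinated, so the optimum is ℓ, while a fractional strategy needs only ℓ/H_ℓ.

Now split the nodes into ℓ strands, each with i nodes in layer i, and keep only the arcs from s and the arcs within strands. The same fractional strategy is feasible. But we can now stop a 1/log ℓ fraction of the strands at each of the layers 1, 2, 4, …, with budget O(ℓ/log ℓ).

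The two networks differ in whether their parts can be stopped at different times. Our algorithm detects this with a semidefinite program.

**Our Results.** Section 3 gives the algorithm (Theorem 2). It follows from a result about directed s–t cuts with k budgets: if some cut meets all k budgets, we find one that exceeds each by a factor of at most O(√log n · log² k) (Theorem 1). A cut over time needs k = O(log ℓ) budgets. The ratio of [3] is linear in this k, and ours replaces that dependence by log² k at the price of a factor √log n.

Consequently, for no δ > 0 is layered MinBudget NP-hard to approximate within (log n)^{1/2+δ}, unless NP has randomized quasi-polynomial-time algorithms.

Section 4 shows that layered MinBudget encodes a gap version of graph bisection (Theorem 3). Lowering the exponent 1/2 would therefore improve on the known bound for that problem.

| Directed layered graphs | Guarantee | Running time |
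|---|---|---|
| MinBudget [3, 10] | O(log n) | polynomial |
| MinBudget, this paper | O(√log n · (log log n)²) | randomized quasi-polynomial |
| MinBurn, this paper (fixed ε) | 1+ε on infections, O(√log n · (log log n)²) on budget | randomized quasi-polynomial |

**Table 1.** Approximation guarantees.

We do not obtain polynomial running time, and the firefighting guarantees apply only to directed layered graphs. Theorem 3 is a reduction and does not by itself prove NP-hardness.

**Related Work.** The Firefighter problem is due to Hartnell [14]. For general graphs, [3] gave an O(√n)-approximation for MinBudget. On trees, a line of work [10, 1, 9] has reached the optimal ratio 2. For MinBurn on trees, [3] adapted the method of Hayrapetyan et al. [15] to get a bicriteria algorithm whose budget guarantee holds only in expectation at each step. Our budget guarantee holds at all steps at once.

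Cuts with several budgets are also known as min-max cuts. Adding the k weight functions gives a k-approximation, and hardness for unbounded k appears in [16]. Bansal et al. [7] used semidefinite programming for a different min-max problem, the partitioning of undirected graphs.

We use several known tools:

- The factor √log n comes from the structure theorem of Arora, Rao and Vazirani [6], as refined by J. R. Lee [19] and used in [12, 5]. Such relaxations were applied to directed cuts in [2].
- Conditioning a Lasserre solution to remove correlations is due to Barak, Raghavendra and Steurer [8] and Raghavendra and Tan [20].
- The shifted grids follow Chan [11].
- We use the Local Lemma in the form given by Haeupler, Saha and Srinivasan [13].

Two ingredients are specific to this paper. One is a conditioning potential that still works when conditioning changes which arcs carry the fractional cut. The other is a rounding that controls all budgets at once and never cuts a forbidden arc.

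## 2 Formal description of the model

A *directed layered graph* G = (V, E) has layers V₀ = {s}, V₁, …, V_ℓ, and each arc goes from some Vᵢ to Vᵢ₊₁. We write n = |V|. Logarithms are to base 2.

**Definition 1.** At time 0 only s is infected. In each step τ = 1, 2, …, a *strategy with budget B* first vaccinates at most B uninfected nodes. Then every unvaccinated out-neighbor of an infected node becomes infected. A node is *saved* if it is never infected.

A vaccination in Vᵢ is thus in time exactly when it occurs by step i, as in the linear program of [3].

**Objectives.**

MinBudget(G, s, T)
*Instance:* A directed layered graph and a set T ⊆ V∖{s}.
*Objective:* Find a strategy of minimum budget that saves all of T.

MinBurn(G, s, B, R)
*Instance:* A directed layered graph, a budget B ≥ 1 and a set R ⊆ V.
*Objective:* Find a strategy with budget B that minimizes the number of infected nodes in R.

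The version in [3] with a sink that cannot be vaccinated is the case where T is the set of in-neighbors of that sink.

## 3 Approximation in Layered Networks

We state the results and explain the ideas here. The proofs are in Appendix C.

### 3.1 General Properties

**Lemma 1.** *A set S ⊆ V∖{s} can be vaccinated in time with budget B if and only if |S ∩ (V₁ ∪ … ∪ Vᵢ)| ≤ Bi for every i.*

Up to a constant factor, it is enough to keep one constraint for each power of two. This leads to the following problem, which is defined on arbitrary digraphs.

MultiBudgetCut
*Instance:* An n-node digraph with terminals s and t, and a set of *forbidden* arcs. Each other arc e has k ≥ 2 weights w₁(e), …, w_k(e) ∈ [0,1]. There are also node costs π ≥ 0 and a bound Π.

A *cut* is a node set U with s ∈ U and t ∉ U such that no forbidden arc leaves U. Its j-th *load* is the total w_j-weight of the arcs leaving U. The instance is *feasible* if some cut has all loads at most 1 and π(U) ≤ Π.

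### 3.2 Approximation for MultiBudgetCut

**Theorem 1.** *Fix ε ∈ (0, 1/2]. Given a feasible instance of MultiBudgetCut, a randomized algorithm finds, with high probability, a cut U with all loads O(√log n · log² k) and π(U) ≤ (1+ε)Π. It runs in time n^{O(k log⁴k · log n)}, times a polynomial in the input length.*

(Proof Sketch) A relaxation gives each node v a probability f(v) of lying outside U. It also gives a distance d(u,v), the probability that u and v lie on different sides. A random level set of f has small expected loads. As Example 1 shows, however, every individual level set may overload some budget.

We first condition the relaxation until every small ball near the chosen level carries little fractional weight. We then map the nodes into O(log k) dimensions so that every small cube carries little weight. This map stretches distances by O(√log n).

Finally, we add independent random bumps to f on small cubes and take a level set. The perturbation is 1-Lipschitz with respect to d, which ensures that no forbidden arc is cut. The Local Lemma rules out a heavy load in any one cube, and the remaining independence concentrates all k loads.

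### 3.3 Approximation for MinBudget and MinBurn

**Theorem 2.** *Fix ε ∈ (0, 1/2]. Consider a directed layered graph, sets T and R, and integers B ≥ 1 and Π ≥ 0. Suppose that some strategy with budget B saves T and lets at most Π nodes of R become infected. Then a randomized algorithm running in time n^{O(log³ n)} finds, with high probability, a strategy that*

1. *has budget O(√log n · (log log n)²) · B,*
2. *saves T, and*
3. *lets at most (1+ε)Π nodes of R become infected.*

For MinBudget, take R = ∅ and try all B ≤ n. For MinBurn, take T = ∅ and try all Π ≤ n. Each output can be checked by simulation, so we keep the best valid one. This gives the guarantees in Table 1.

## 4 A Reduction from Graph Bisection

For a node set A of an undirected graph, let ∂A be its set of boundary edges and ν(A) the fraction of nodes that it contains.

GapBisection(C)
*Instance:* An undirected graph on an even number N of nodes, and an integer b with 1 ≤ b ≤ N².
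*Objective:* Distinguish between the following cases.

- Yes: some A has ν(A) = 1/2 and |∂A| ≤ b.
- No: every A has |∂A| ≥ C·b·ν(A)(1−ν(A)).

The algorithm of [6] solves this problem for some C = O(√log N). We know of no asymptotically better bound, even in quasi-polynomial time.

**Theorem 3.** *Let q = 2^a for an integer a ≥ 1. From an instance of GapBisection(C), one can construct in time (N^a 2^q)^{O(1)} a layered MinBudget instance and an integer B₀ with the following property. The optimal budget is at most 3B₀ in the Yes case, and at least min(q, C)·B₀/43 in the No case.*

(Proof Sketch) We run one strand for each node of a Cartesian power of the graph, and link adjacent strands at regular intervals. Strands can be stopped only at q exponentially spaced times.

A small bisection lets us stop a 1/q fraction of the strands each time and cheaply keep them protected. In an expander, the infection returns through the links before the next opportunity arrives. Appendix D has the details.

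**Corollary 1.** *(a) A polynomial-time constant-factor approximation for layered MinBudget would solve GapBisection(C) in polynomial time for some constant C.*

*(b) A quasi-polynomial-time o(√(log n / log log n))-approximation would solve GapBisection(C) in quasi-polynomial time for some C = o(√log N).*

## A Open Problems

The main remaining question is whether a ratio o(log n) is possible on layered graphs in polynomial time. The chief obstacle in our proof is Lemma 2, which uses polylogarithmically many levels of the Lasserre hierarchy. It would also be good to close the poly(log log n) gap between Theorem 2 and Corollary 1.

## B Background

**The Lasserre hierarchy [17].** Consider variables F_v with F_v² = F_v, and constraints P ≥ 0 of degree at most two. A *level-r solution* is a linear functional Ẽ on polynomials of degree at most 2r such that

- Ẽ[1] = 1,
- Ẽ[Q²] ≥ 0 whenever deg Q ≤ r, and
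- Ẽ[PQ²] ≥ 0 for every constraint P, whenever deg Q ≤ r−1.

If the constraints have a 0/1 solution, a level-r solution can be found by a semidefinite program of size n^{O(r)}. For r ≥ 3, any three variables have a true joint distribution under Ẽ.

If Ẽ[F_c] > 0, *conditioning on F_c = 1* gives the level-(r−1) solution Q ↦ Ẽ[QF_c]/Ẽ[F_c]. Conditioning on F_c = 0 is defined in the same way using 1−F_c.

As usual, we describe the algorithm in exact arithmetic. We condition only on events of probability at least ε/4, so errors grow by at most a factor (4/ε)^{O(r)}. The required precision does not affect the stated running time.

**Random zero sets.** A pseudometric d has *negative type* if d(u,v) = ‖z_u − z_v‖² for some Euclidean vectors z_v.

**Theorem 4** ([5], building on [6, 19, 12]). *There are absolute constants C₀ ≥ 1 and γ ∈ (0,1) with the following property. Given an n-point pseudometric d of negative type and ρ > 0, one can sample in randomized polynomial time a set Z such that, whenever d(u,v) ≥ ρ,*

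$$\Pr\Big[u\in Z\ \text{ and }\ d(v,Z)\ge \frac{\rho}{C_0\sqrt{\log n}}\Big]\ge\gamma .$$

**The Local Lemma.** Consider finitely many *bad* events determined by independent random variables. For an event A, let Γ(A) be the set of bad events that share a variable with A.

**Theorem 5** (see [13]). *Suppose that numbers y_O ∈ [0,1) satisfy Pr[O] ≤ y_O ∏_{O′∈Γ(O)} (1−y_{O′}) for every bad event O. Let 𝒢 be the event that no bad event occurs. Then Pr[𝒢] ≥ ∏_O (1−y_O). Moreover, every event A determined by the variables satisfies*

$$\Pr[A\mid\mathcal G]\le \Pr[A]\prod_{O\in\Gamma(A)}(1-y_O)^{-1}.$$

## C Proofs from Section 3

### Proof of Lemma 1

The nodes of S in the first i layers must all be vaccinated in the first i steps, so the condition is necessary. If it holds, vaccinating S in order of layer, B nodes per step, meets every deadline. ∎

### Proof of Theorem 1

**Parameters.** Let ρ = ε/16 and p = ⌈log k⌉ + 2. Let m be the least positive integer such that, with

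$$J=m+1,\qquad \eta=\frac1{8p^2J^2},$$

we have k²(1−γ)^m ≤ η²/8. Then p, J = O(log k) and 1/η = O(log⁴ k). Put

$$\sigma=\frac{\rho}{C_0\sqrt{\log n}},\qquad D=\frac{24J^2}{\sigma}=O\big(\sqrt{\log n}\,\log^2k\big).$$

**The relaxation.** Let F_v indicate that v ∉ U. For an arc e = (u,v), the polynomial X_e = (1−F_u)F_v indicates that e leaves U. We impose the constraints F_s ≤ 0, F_t ≥ 1, X_e ≤ 0 for every forbidden arc e, and

$$\sum_e w_j(e)X_e\le1\quad(j=1,\dots,k),\qquad \sum_v\pi(v)(1-F_v)\le\Pi .$$

For a solution of level at least 3, define

$$f(v)=\tilde{\mathbb E}[F_v],\qquad x_e=\tilde{\mathbb E}[X_e],\qquad d(u,v)=\tilde{\mathbb E}[(F_u-F_v)^2].$$

Then f(s) = 0, f(t) = 1, and x_e = 0 on forbidden arcs. The function d satisfies the triangle inequality because triples have true distributions. It has negative type because the moment matrix is positive semidefinite. Expanding the definitions gives, for every arc e = (u,v),

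$$f(v)-f(u)+d(u,v)=2x_e. \tag{1}$$

Let W_e = Σ_j w_j(e), with W_e = 0 on forbidden arcs. Note that W_e ≤ k. The *mass* of e is μ(e) = W_e x_e, and the total mass is at most k.

Write u_e for the tail of e. An arc is *active* if it is not forbidden and f(u_e) ∈ [ε/4, ε/2].

**Step 1: removing heavy balls.**

**Lemma 2.** *Starting from a solution of level O(k log n / η), we can find a solution of level at least 3 with the following property. For each active arc e, the active arcs e′ with d(u_e, u_{e′}) ≤ ρ have total mass at most η/2.*

*Proof.* Let h(v) = f(v)(1−f(v)) + ρ, and define the potential

$$\Psi=\sum_e W_e\,x_e\log\frac{x_e}{h(u_e)},$$

with 0 log 0 = 0.

We first bound the range of Ψ. Since x_e ≤ 1 and h ≥ ρ, we have Ψ ≤ k log(1/ρ). For the lower bound, use h ≤ 1 and the inequality x log(1/x) ≤ x log|E| + 1/|E|, where E is the arc set. Together with W_e ≤ k, these give Ψ ≥ −k log|E| − k. So Ψ lies in an interval of length O(k log n).

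Suppose that the property fails at an active arc with tail c. Consider conditioning on F_c = b, where b ∈ {0,1} has its marginal probability λ_b. Both probabilities are at least ε/4. Superscripts will denote conditioned values.

Put h̄(v) = Σ_b λ_b h^b(v). Since Σ_b λ_b x_e^b = x_e, the log-sum inequality gives

$$\sum_b\lambda_b\,x_e^b\log\frac{x_e^b}{h^b(u_e)}\ \ge\ x_e\log\frac{x_e}{\bar h(u_e)}.$$

Summing over the arcs yields

$$\sum_b\lambda_b\Psi^b-\Psi\ \ge\ \sum_e\mu(e)\log\frac{h(u_e)}{\bar h(u_e)}. \tag{2}$$

The quantity h̄(v) − ρ is the expected conditional variance of F_v given F_c. Hence h̄(v) ≤ h(v), and every term on the right of (2) is nonnegative.

The conditional mean minimizes squared error, so we also have

$$\bar h(v)-\rho\le\tilde{\mathbb E}[(F_v-F_c)^2]=d(v,c).$$

If e is active and d(u_e, c) ≤ ρ, it follows that h̄(u_e) ≤ 2ρ. On the other hand, h(u_e) ≥ (ε/4)(3/4) + ρ = 4ρ. Such an arc therefore contributes at least μ(e) to (2).

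These arcs have total mass more than η/2, so one of the two conditionings raises Ψ by more than η/2. Take that one and repeat. Each repetition uses one level, and there are at most O(k log n / η) repetitions. ∎

Fix the solution given by Lemma 2.

**Step 2: a low-dimensional map.**

**Lemma 3.** *In randomized polynomial time we can find a map Φ from the nodes to [0,1]^m such that*

*(a) ‖Φ(u) − Φ(v)‖_∞ ≤ d(u,v)/σ for all u and v, and*

*(b) for every axis-parallel cube of side less than 1, the active arcs e with Φ(u_e) in that cube have total mass at most η.*

*Proof.* Sample Z₁, …, Z_m independently from Theorem 4, and put Φᵢ(v) = min{1, d(v,Zᵢ)/σ}. Property (a) follows from the triangle inequality.

Say that an ordered pair (e, e′) of active arcs *collides* if d(u_e, u_{e′}) > ρ but ‖Φ(u_e) − Φ(u_{e′})‖_∞ < 1. A given pair collides with probability at most (1−γ)^m. The sum of μ(e)μ(e′) over colliding pairs therefore has expectation at most k²(1−γ)^m ≤ η²/8.

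With probability at least 1/2, this sum is at most η²/4. Resample until it is.

Now let z be the mass of the active arcs in a cube of side less than 1. Each pair of these arcs either collides or has tails within distance ρ. Lemma 2 gives

$$z^2\le \frac{\eta}{2}\,z+\frac{\eta^2}{4},$$

which implies z ≤ η. ∎

**Step 3: perturbing f.** For i = 0, …, m, take the grid of side 1/6 in ℝ^m, shifted by i/(6J) in every coordinate. The open cubes of these J grids are called *cells*. Each point lies in at most J cells. For a cell Q, define

$$\beta_Q(v)=\min\{1,\ 12J\cdot\operatorname{dist}_\infty(\Phi(v),\mathbb R^m\setminus Q)\}.$$

Every node v has β_Q(v) = 1 for some cell Q. To see this, fix a coordinate. The walls of all J grids together are spaced 1/(6J) apart, so at most one grid has a wall at distance less than 1/(12J) from Φ(v) in that coordinate. There are m coordinates and m+1 grids, so some grid has no such wall in any coordinate.

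For each cell Q that contains the image of a node, choose r_Q uniformly from [0,1], independently. Define

$$\xi(v)=\frac2D\sum_Q r_Q\,\beta_Q(v),\qquad g=f+\xi,\qquad U=\{v:\ g(v)\le\varepsilon/2\}.$$

For an active arc e, let Y_e be the indicator of the event

$$\varepsilon/2-2x_e<g(u_e)\le\varepsilon/2 .$$

Let Λ_j = Σ w_j(e)Y_e, where the sum is over active arcs.

**Lemma 4.** *For every outcome, U is a cut, π(U) ≤ (1+ε)Π, and the j-th load of U is at most Λ_j + 1/ρ. Moreover, E[Y_e] ≤ Dx_e for every active arc e.*

*Proof.* By Lemma 3(a), each β_Q is (12J/σ)-Lipschitz with respect to d. Within one grid, the functions r_Qβ_Q are nonnegative and have disjoint supports. Their sum therefore equals their maximum, and is also (12J/σ)-Lipschitz.

It follows that ξ has Lipschitz constant at most (2/D)·J·(12J/σ) = 1. Also 0 ≤ ξ ≤ 2J/D ≤ ρ. By (1), every arc e = (u,v) satisfies

$$g(v)-g(u)\le f(v)-f(u)+d(u,v)=2x_e. \tag{3}$$

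So no forbidden arc leaves U. Since g(s) ≤ ρ and g(t) ≥ 1, the set U is a cut.

Every v ∈ U has f(v) ≤ ε/2. Hence π(U) ≤ Π/(1−ε/2) ≤ (1+ε)Π.

The arcs with x_e > ρ have total w_j-weight at most 1/ρ. Suppose that an arc e with x_e ≤ ρ leaves U. By (3), g(u_e) lies in (ε/2 − 2x_e, ε/2]. Then f(u_e) lies in (ε/2 − 3ρ, ε/2], so e is active and Y_e = 1. This proves the bound on the loads.

Finally, choose a cell Q with β_Q(u_e) = 1, and fix every variable except r_Q. Then g(u_e) is uniform on an interval of length 2/D. It falls in a given interval of length 2x_e with probability at most Dx_e. ∎

**Step 4: controlling all loads at once.**

**Lemma 5.** *With probability at least (2/3)·exp(−4pJ²k), we have Λ_j ≤ 4D for all j.*

*Proof.* Let E_Q be the set of active arcs e with Φ(u_e) ∈ Q. The variable Y_e depends only on those r_Q with e ∈ E_Q. For each cell with E_Q nonempty, define the bad event

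$$O_Q:\qquad \sum_{e\in E_Q}W_eY_e>\frac{D}{pJ}.$$

Lemma 4 and Markov's inequality give Pr[O_Q] ≤ pJ·μ(E_Q). Set y_Q = 2pJ·μ(E_Q).

If O_Q and O_{Q′} share a variable, then Q and Q′ both meet a common cell. For fixed Q, all such cells Q′, including Q itself, lie in a cube of side 5/6. Each arc belongs to at most J of the sets E_{Q′}. Lemma 3(b) therefore gives

$$\sum_{O_{Q'}\in\Gamma(O_Q)}y_{Q'}\le 2pJ\cdot J\eta=\frac1{4p}. \tag{4}$$

The corresponding product of the numbers 1−y_{Q′} is at least 1/2, so Theorem 5 applies. Let 𝒢 be the event that no O_Q occurs. Since Σ_Q y_Q ≤ 2pJ²k and each y_Q ≤ 1/2,

$$\Pr[\mathcal G]\ge\exp(-4pJ^2k). \tag{5}$$

Call a tuple of active arcs *scattered* if no two of its entries belong to a common set E_Q. Let (e₁, …, eᵢ) be scattered, with i ≤ p. The variables Y_{e₁}, …, Y_{eᵢ} are then independent.

Each of these arcs lies in some E_Q, and its variables are among those of O_Q. By (4), the bad events that share a variable with the tuple have y-values summing to at most 1/4. The second part of Theorem 5 gives

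$$\mathbb E\Big[\prod_{l=1}^iY_{e_l}\ \Big|\ \mathcal G\Big]\le\frac43\prod_{l=1}^i Dx_{e_l}. \tag{6}$$

Fix j, and expand Λ_j^p as a sum over p-tuples of active arcs. Scan each tuple from left to right. Call a position a *leader* if its arc shares no set E_Q with the arc at an earlier leader. The leaders form a scattered tuple.

Fix the set I of leader positions and the arcs at those positions. The arc at any other position belongs to one of at most pJ sets E_Q, namely those that contain a leader. On the event 𝒢, the sum of w_j(e)Y_e over these sets is at most pJ·D/(pJ) = D. Hence, on 𝒢,

$$\Lambda_j^p\le\sum_{I\subseteq[p]}D^{\,p-|I|}\sum_{(e_l)_{l\in I}\text{ scattered}}\ \prod_{l\in I}w_j(e_l)Y_{e_l}.$$

Take the expectation conditioned on 𝒢, and use (6) together with Σ_e w_j(e)x_e ≤ 1. This gives

$$\mathbb E[\Lambda_j^p\mid\mathcal G]\le\frac43\sum_{I\subseteq[p]}D^{\,p-|I|}D^{|I|}=\frac43(2D)^p .$$

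By Markov's inequality, Pr[Λ_j > 4D | 𝒢] ≤ (4/3)·2^{−p} ≤ 1/(3k). A union bound over j, combined with (5), proves the lemma. ∎

**The algorithm.** Solve the relaxation at level O(k log⁴k · log n), and apply Lemmas 2 and 3. Then repeat Step 3 until all loads are at most 4D + 1/ρ.

By Lemmas 4 and 5, exp(O(k log³ k))·log n trials suffice with high probability. This is within the stated running time. The resulting cut has loads O(√log n · log² k) and satisfies π(U) ≤ (1+ε)Π. ∎

### Proof of Theorem 2

We build an instance of MultiBudgetCut.

- Replace each node v ≠ s by an arc (v⁻, v⁺), and let s⁺ be the source.
- For each arc (u,v) of G, add a forbidden arc (u⁺, v⁻).
- Add a sink t, with a forbidden arc (v⁺, t) for every v ∈ T.
- Put π(v⁺) = 1 for v ∈ R, and give all other nodes cost 0.

Let k = max{2, ⌊log ℓ⌋ + 1}. If v ∈ Vᵢ with 2^{j−1} ≤ i < 2^j, set w_j(v⁻, v⁺) = 1/(B2^j), and set the other weights of this arc to 0.

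*The instance is feasible.* Run the promised strategy. Let U contain v⁺ for each infected node v, and v⁻ for each node v with an infected in-neighbor. Since T is saved, U is a cut, and π(U) ≤ Π.

If (v⁻, v⁺) leaves U, then v was vaccinated in time. By Lemma 1, at most B2^j such nodes lie in layers below 2^j. So every load is at most 1.

*From a cut to a strategy.* Theorem 1 returns a cut U with π(U) ≤ (1+ε)Π and all loads at most some α = O(√log n · (log log n)²). Since k = O(log n), this takes time n^{O(log³ n)}.

Let S be the set of nodes v such that (v⁻, v⁺) leaves U. For 2^{j−1} ≤ i < 2^j,

$$|S\cap(V_1\cup\dots\cup V_i)|\le\sum_{j'\le j}\alpha B2^{j'}\le4\alpha Bi .$$

By Lemma 1, S can be vaccinated in time with budget ⌈4αB⌉.

We claim that every node v infected under this strategy has v⁺ ∈ U. This holds for s. If u infects v and u⁺ ∈ U, then v⁻ ∈ U, because the arc (u⁺, v⁻) is forbidden. Since v ∉ S, we also have v⁺ ∈ U. The claim follows by induction.

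No v ∈ T has v⁺ ∈ U, so T is saved. At most π(U) ≤ (1+ε)Π nodes of R are infected. ∎

## D Proofs from Section 4

### Proof of Theorem 3

Let H be the a-th Cartesian power of the input graph. Its nodes are a-tuples, and an edge changes one coordinate along an input edge. Put

$$M=N^a,\qquad \beta=bN^{a-1},\qquad B_0=\beta M .$$

A *line* of H is obtained by fixing all coordinates but one. There are N^{a−1} lines in each direction, and each is a copy of the input graph.

**Lemma 6.** *In the Yes case, H has nested node sets ∅ = P₀ ⊂ P₁ ⊂ … ⊂ P_q with |P_j| = jM/q and |∂P_j| ≤ 2β. In the No case, every node set A of H has |∂A| ≥ Cβ·ν(A)(1−ν(A)).*

*Proof.* In the Yes case, label the two sides of the bisection 0 and 1. Read each tuple as an a-bit number, with the first coordinate most significant. Let P_j consist of the tuples with value less than j.

A line in direction i takes two values, which differ by 2^{a−i}. It is split by P_j for at most 2^{a−i} of the 2^{a−1} equally frequent patterns of the other bits. Each split line contributes at most b edges. Hence |∂P_j| ≤ β·Σᵢ 2^{1−i} ≤ 2β.

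In the No case, a line on which A has density z contributes at least Cb·z(1−z) boundary edges. The Efron–Stein inequality [4] states that the variance of a function of independent coordinates is at most the sum, over the coordinates, of its average variance in that coordinate. Applying it to the indicator of A proves the claim. ∎

**Construction.** Nodes come in *bundles*. Joining one bundle to another means adding all arcs from the first to the second.

Let r_j = 2^j M for j = 1, …, q, and let ℓ = 2r_q + 1. A *wide* bundle has qB₀ℓ + 1 nodes. The layers are arranged in rounds.

- For r = 1, …, r_q + 1, layer 2r−1 has one *strand bundle* for each node of H. If r = r_j, these bundles are called *gates* and have βq·r_j nodes each. In all other rounds they are wide.
- For r = 1, …, r_q, layer 2r has a wide bundle (z,z) for each node z of H. It also has a *link bundle* (y,z) of M nodes for each ordered pair of adjacent nodes.
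- For every bundle (y,z) in layer 2r, including those with y = z, join strand y of round r to it, and join it to strand z of round r+1.

Join s to all of layer 1, and let T be the last layer. The graph has size (N^a 2^q)^{O(1)}.

A bundle is *closed* if all its nodes are vaccinated in time.

**Yes case.** In round r_j, close the gates of P_j∖P_{j−1}. For j < q, in each round r with r_j ≤ r < r_{j+1}, close all links that enter P_j from outside. By induction, the strands of P_j are uninfected from round r_j on. Since P_q contains every node of H, the set T is saved.

The gates closed in round r_j contain (M/q)·βq·r_j = B₀r_j nodes. As the r_j double, the closed gates in the first i layers contain at most B₀(i+1) ≤ 2B₀i nodes.

The links closed in one even layer contain at most 2βM = 2B₀ nodes. So the closed links in the first i layers contain at most B₀i nodes. By Lemma 1, budget 3B₀ suffices.

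**No case.** Consider a strategy with budget αB₀, where α < min(q, C)/43. It cannot close a wide bundle.

Let I_r be the set of nodes of H whose strand bundle in round r contains an infected node. Then I₁ contains every node. Because of the wide bundles (z,z), a node can leave I_r only when its gate is closed. The number of gates closed in round r_j is at most

$$\frac{\alpha B_0\cdot2r_j}{\beta q\,r_j}=\frac{2\alpha M}{q}\le\frac M4 . \tag{7}$$

We claim that |I_{r_j}| ≥ M/2 for every j. For j = 1 this follows from (7). Assume that it holds for some j < q. By (7), it is enough to show that |I_{r_{j+1}−1}| ≥ 3M/4.

Suppose not. For r_j ≤ r ≤ r_{j+1}−1, the sets I_r are nondecreasing and have density in [1/2, 3/4). Among the r_j − 1 transitions between them, fewer than M/4 can enlarge the set. Since r_j ≥ 2M, at least r_j/2 transitions have I_{r+1} = I_r.

In each such transition, every link leaving I_r must be closed. By Lemma 6, these links contain at least (3/16)·Cβ·M = (3/16)·CB₀ nodes. All these vaccinations occur by time 4r_j, so

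$$4r_j\,\alpha B_0\ \ge\ \frac{r_j}{2}\cdot\frac{3}{16}\,CB_0 .$$

This gives α ≥ 3C/128 > C/43, a contradiction. The claim follows.

In particular I_{r_q} is nonempty. The infection then reaches T through wide bundles, so the strategy fails. ∎

### Proof of Corollary 1

By Theorem 3, an α-approximation distinguishes the two cases whenever min(q, C) > 129α.

For (a), take q and C to be sufficiently large constants. The construction then has polynomial size.

For (b), let q be the largest power of two that is at most log N. The constructed graph has N ≤ n ≤ N^{O(log log N)} nodes. Thus log n / log log n = O(log N), and the assumed ratio α is o(√log N). For large N we have q > 129α, so C = 130α suffices. A running time that is quasi-polynomial in n is also quasi-polynomial in N. ∎
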